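# Membership Derivative Feedback for TS Fuzzy Models with Exogenous Memberships: An Exact Regularity Threshold at the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines for which regularity classes feedback of the membership derivatives can improve the stabilization of Takagi-Sugeno (TS) fuzzy models. The memberships are exogenous signals, measured in real time, with a known concave modulus of continuity $\omega$. Suppose that $\int_0^1 e^{-c\,\omega(t)^2/t}\,dt/t$ diverges for every $c>0$. Then, in every TS model, derivative-free sampled controllers with memory approach any decay rate achieved by a causal controller whose input grows at most like a power $q<2$ of the membership rate. If the integral converges for some $c$, there is a two-rule model that a parallel distributed compensator with a derivative term stabilizes at all membership rates, although no causal controller of bounded gain stabilizes it on the class. The boundary lies at $\omega(t)=\sqrt{t\log\log(1/t)}$. For this model we also find the order of the necessary gain for Hölder exponents above $1/2$, and a doubly exponential lower bound at $1/2$.

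## 1. Introduction

TS fuzzy models describe nonlinear dynamics as convex combinations of linear systems (Takagi and Sugeno, 1985). The usual controller is the Parallel Distributed Compensator (PDC), which combines linear gains with the same weights and is designed through Linear Matrix Inequalities (LMIs). Fuzzy Lyapunov Functions (FLFs) make the design less conservative, and they bring the time derivatives of the memberships into the conditions.

Once these derivatives appear in the analysis, it is natural to feed them back. Tanaka et al. (2003) proposed a PDC with such a term. Mozelli and Campos (2024) combined it with an exact description of the admissible rates, and reported larger feasibility regions and larger estimated domains of attraction. Rate-dependent controllers also arise in gain-scheduled output feedback (Wu et al., 1996; Apkarian and Adams, 1998).

A comparison between two sufficient conditions does not tell whether the derivative is needed. The improvement might also be available to a better controller that never differentiates. The distinction matters, because a derivative term is hard to implement and its gain is unbounded when the memberships fluctuate quickly.

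We settle this question for exponential stabilization, when the memberships are exogenous signals with a prescribed modulus of continuity $\omega$. A rate bound is the case $\omega(t)=\phi t$. The answer depends on whether

$$\int_0^1\exp\Big(-c\,\frac{\omega(t)^2}{t}\Big)\frac{dt}{t}=\infty\qquad\text{for every }c>0. \tag{1.1}$$

If (1.1) holds, derivative feedback does not improve the optimal decay rate of any TS model over that of sampled linear controllers with memory (Theorem 3.5). The derivative feedback may be nonlinear and dynamic, provided that its input grows at most like a power $q<2$ of the membership rate. No Lyapunov function or rank condition is assumed. If (1.1) fails, the law of Mozelli and Campos stabilizes a two-rule model that no causal controller of bounded gain can stabilize (Theorem 3.8). Every Hölder class of exponent at least $1/2$ falls in the first case, and every smaller exponent in the second.

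The closest earlier result known to us is that of Masubuchi and Kurata (2011), who remove the rate from gain-scheduled controllers by filtering the parameter, under a rate bound and an LMI certificate. Filtering also works for Hölder exponents above $1/2$ (Theorem 3.10). At $1/2$ its error estimate no longer vanishes, much as in the approximation of stochastic integrals (Wong and Zakai, 1965), and a different method is required.

Our method is a duality between causal controllers and random uncontrollable motions, and several of its ingredients are known. Conditions on the kernel of the transposed input matrix appear in Barmish (1985) and Legat and Jungers (2021). Martingales as multipliers for causality go back to Bismut (1973) and Rockafellar and Wets (1976), with a worst-case version in Dolinsky and Soner (2014). Linear controllers with memory were studied in discrete time by Lee and Dullerud (2006), and Alves Lima et al. (2025) build them from the responses to a basis of initial states, as we do. The iterated logarithm enters through the variation of Brownian paths, determined by Taylor (1972) and given a game-theoretic meaning by Vovk (2012). We prove the versions that we need.

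Section 2 defines the signals and controllers being compared. Section 3 contains the duality, the two sides of the threshold and the gain estimates. Section 4 concludes and lists open questions.

**Notation:** A prime denotes transposition. The symbol $|\cdot|$ is the Euclidean norm or its induced norm, and $|\cdot|_\infty$ is the maximum norm. The unit simplex of $\mathbb R^r$ is $\Delta$, and $e_j$ is the $j$-th coordinate vector. We write $s\wedge t$ and $s\vee t$ for the minimum and maximum, and time is often a subscript. In estimates, $c$ is a positive constant that may change between lines. The process $W$ is a standard Brownian motion.

## 2. Preliminaries

Consider the TS model

$$\dot x=A(h)x+B(h)u,\qquad A(h)=\sum_{i=1}^r h_iA_i,\qquad B(h)=\sum_{i=1}^r h_iB_i, \tag{2.1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $h(t)\in\Delta$. The same linear formulas define $A$ and $B$ on all of $\mathbb R^r$. The PDC with a derivative term is

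$$u=[K(h)+L(\dot h)]x=\sum_{i=1}^r(h_iK_i+\dot h_iL_i)x. \tag{2.2}$$

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. Concavity gives $\omega(at)\le a\,\omega(t)$ for $a\ge1$, so that $t\le c\,\omega(t)$ on bounded intervals. The admissible signals are

$$\mathcal H_\omega=\{h:[0,\infty)\to\Delta\ :\ |h(t)-h(s)|_\infty\le\omega(|t-s|)\ \text{for all }s,t\}.$$

Since (2.2) needs a derivative, it is evaluated on the Lipschitz members of $\mathcal H_\omega$. For these we put $\ell(h)=\operatorname{ess\,sup}|\dot h|_\infty$, which need not be bounded over the class.

A *controller* is a Borel rule $u(t)=\kappa(t,x_0,h(\cdot\wedge t))$ that produces locally integrable inputs. The state is determined by $x_0$ and the past of $h$, so this includes well-posed nonlinear and dynamic state feedback. For $q\ge0$, let $\lambda_q(\omega)$ be the supremum of the real numbers $\lambda$ for which some controller and constant $C$ give

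$$|x(t)|\le Ce^{-\lambda t}|x_0|,\qquad |u(t)|\le C(1+\ell(h))^qe^{-\lambda t}|x_0| \tag{2.3}$$

for all $x_0$ and all Lipschitz $h\in\mathcal H_\omega$. Law (2.2) belongs to the case $q=1$. Controllers with $q=0$ are said to have *bounded gain*.

We compare these with a much narrower class. A *sampled PDC* of period $T$ has the form

$$u(kT+t)=\sum_{j=1}^J\mathbf 1_{[a_j,b_j)}(t)\,f_j\big(h(kT+\cdot)\big)\,K_j\,x(kT),\qquad 0\le t<T,\quad k=0,1,\dots \tag{2.4}$$

Here $0\le a_j<b_j\le T$, and $f_j(h)$ is a finite, possibly empty, product of membership values $h_i(s)$ at fixed instants $s\in[0,a_j]$. This controller is linear in the state, reads finitely many samples per period and uses no derivative.

Let $\lambda_{\rm s}(\omega)$ be the supremum of the $\lambda$ for which a sampled PDC gives the state bound in (2.3) on all of $\mathcal H_\omega$, including its nondifferentiable members. Define $\lambda_*(\omega)$ in the same way, but allowing any controller, with no bound on the input. A sampled PDC that meets the state bound has bounded gain. Hence

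$$\lambda_{\rm s}\le\lambda_0\le\lambda_q,\qquad \lambda_{\rm s}\le\lambda_*. \tag{2.5}$$

A modulus is *subcritical* if (1.1) holds, and *supercritical* otherwise. Put $g_k=2^k\omega(2^{-k})^2$. On $[2^{-k-1},2^{-k}]$ we have $g_k/2\le\omega(t)^2/t\le2g_k$. Therefore (1.1) is equivalent to

$$\sum_{k\ge0}e^{-cg_k}=\infty\qquad\text{for every }c>0. \tag{2.6}$$

In particular, $\omega$ is subcritical if $\omega(t)/\sqrt{t\log\log(1/t)}\to0$ as $t\downarrow0$. It is supercritical if this ratio has a positive lower limit.

For $h\in\mathcal H_\omega$ and $\tau>0$, we use the causal moving average

$$\eta_t=\frac1\tau\int_{t-\tau}^th_{s\vee0}\,ds,\qquad \dot\eta_t=\frac{h_t-h_{(t-\tau)\vee0}}{\tau}. \tag{2.7}$$

It satisfies

$$\eta\in\mathcal H_\omega,\qquad|\eta_t-h_t|_\infty\le\omega(\tau),\qquad\ell(\eta)\le\omega(\tau)/\tau. \tag{2.8}$$

Signals given on $[0,T]$ are extended as constants after $T$.

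Although the problem is deterministic, the proofs use standard stochastic calculus, with complete right-continuous filtrations. We also use the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Chapter V): a continuous real martingale $N$ with $N_0=0$ can be written as $N_t=W_{\langle N\rangle_t}$, on a possibly enlarged probability space.

## 3. Main Results

We first identify what prevents a sampled PDC from contracting the state. We then show that this obstruction also limits derivative feedback when $\omega$ is subcritical, and need not do so otherwise.

### 3.1 Base Conditions

An *adjoint pair* on $[0,T]$ consists of two adapted processes. The process $h$ has paths in $\mathcal H_\omega$. The process $p$ takes values in $\mathbb R^n$, is bounded, and is right-continuous with left limits. They satisfy

$$B(h_t)'p_t=0\quad(t<T),\qquad M_t:=p_t-p_0+\int_0^tA(h_s)'p_s\,ds\ \text{ is a martingale}. \tag{3.1}$$

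Thus $p$ is a direction on which the input has no effect, and which follows the adjoint equation in conditional mean.

Let $\eta$ be either $h$ or its average (2.7). Let $\xi$ and $\nu$ be the state and input that a controller produces from $x_0$ when the membership signal is $\eta$, so that $\dot\xi=A(\eta)\xi+B(\eta)\nu$. If $\xi$ is bounded, then $\int\xi'dM$ has zero mean, and integration by parts gives

$$\mathbb E[p_0'x_0]=\mathbb E[p_T'\xi_T]+\mathbb E\int_0^Tp_t'A(h_t-\eta_t)\xi_t\,dt-\mathbb E\int_0^Tp_t'B(\eta_t)\nu_t\,dt. \tag{3.2}$$

For $\eta=h$ both integrals vanish, however large the input is.

Let $\Omega$ be the set of restrictions of $\mathcal H_\omega$ to $[0,T]$, which is compact in the uniform norm. Let $\mathcal U$ be the linear span of the inputs $\mathbf 1_{[a,b)}(t)f(h)v$, where $v\in\mathbb R^{n_u}$ and $f$ is a product of membership samples from $[0,a]$. Define

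$$d(T,x_0)=\inf_{u\in\mathcal U}\ \max_{h\in\Omega}|x(T)|.$$

**Lemma 3.1.** *If $d(T,x_0)>0$, there is an adjoint pair on $[0,T]$ with $|p_T|=1$ and $\mathbb E[p_0'x_0]=d(T,x_0)$.*

*Proof.* Let $\dot\Phi=A(h)\Phi$ with $\Phi_0=I$. Then

$$x(T)=\Phi_Tx_0+\int_0^T\Phi_T\Phi_s^{-1}B(h_s)u_s\,ds.$$

As $u$ ranges over $\mathcal U$, the integrals form a linear subspace of $C(\Omega;\mathbb R^n)$. The number $d(T,x_0)$ is the distance from $\Phi_Tx_0$ to this subspace. By the Hahn–Banach theorem, some functional of norm one vanishes on the subspace and equals $d(T,x_0)$ at $\Phi_Tx_0$. By the Riesz theorem it has the form $F\mapsto\mathbb E[w'F]$, for a probability measure on $\Omega$ and a Borel function $w$ with $|w|=1$.

Give $\Omega$ the complete right-continuous filtration $\mathcal F_t$ generated by $h$. Let $Z_t$ be the right-continuous version of $\mathbb E[\Phi_T'w\mid\mathcal F_t]$, and put $p_t=(\Phi_t^{-1})'Z_t$. This process is bounded, with $p_T=w$ and $\mathbb E[p_0'x_0]=d(T,x_0)$. Moreover,

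$$dp=-A(h)'p\,dt+(\Phi^{-1})'dZ,$$

so $M$ is a martingale.

It remains to check the constraint in (3.1). Since the functional vanishes on the subspace, conditioning on $\mathcal F_s$ gives

$$\mathbb E\Big[f(h)\int_a^bB(h_s)'p_s\,ds\Big]=0$$

for every product $f$ of samples from $[0,a]$. Dividing by $b-a$ and letting $b\downarrow a$ yields $\mathbb E[f(h)B(h_a)'p_a]=0$. By the Stone–Weierstrass theorem, these products span a dense set of continuous functions of $h|_{[0,a]}$.

For all but countably many $a\in(0,T)$, we have $p_a=p_{a-}$ almost surely. For such $a$, the vector $p_a$ is almost surely a function of $h|_{[0,a]}$, and hence $B(h_a)'p_a=0$. Right continuity extends this to all $a<T$ simultaneously. ∎

The lemma shows that sampled PDCs lose nothing among controllers of bounded gain.

**Theorem 3.2.** *For every TS model and every modulus, $\lambda_{\rm s}(\omega)=\lambda_0(\omega)=\lambda_*(\omega)$.*

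*Proof.* We first show that $\lambda_{\rm s}\ge\lambda$ whenever

$$d(T,x_0)\le Ce^{-\lambda T}\qquad\text{for all }T>0\text{ and }|x_0|=1. \tag{3.3}$$

Given $\tilde\lambda<\lambda$, choose $T$ with $2\sqrt n\,Ce^{-\lambda T}\le e^{-\tilde\lambda T}$. For each $j$, choose $u^j\in\mathcal U$ that takes $e_j$ into the ball of radius $2Ce^{-\lambda T}$ for every $h\in\Omega$. On the $k$-th period apply $\sum_jx_j(kT)u^j$, evaluated on the shifted signal $h(kT+\cdot)$. This is a sampled PDC, and it gives $|x((k+1)T)|\le e^{-\tilde\lambda T}|x(kT)|$. Within the period the state is bounded by $c|x(kT)|$. Thus $\lambda_{\rm s}\ge\tilde\lambda$.

To prove (3.3), we may assume $d(T,x_0)>0$ and use the pair from Lemma 3.1. If a controller gives the state bound on all of $\mathcal H_\omega$, then (3.2) with $\eta=h$ yields (3.3). Hence $\lambda_*\le\lambda_{\rm s}$.

If a controller satisfies (2.3), apply it to the moving average. Equations (2.8) and (3.2) give

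$$d(T,x_0)\le Ce^{-\lambda T}+c\,\omega(\tau)+c\Big(1+\frac{\omega(\tau)}\tau\Big)^q\,\mathbb E\int_0^T|B(\eta_t)'p_t|\,dt, \tag{3.4}$$

with $c$ independent of $\tau$. We have $|B(\eta_t)'p_t|=|B(\eta_t-h_t)'p_t|\le c\,\omega(\tau)$ for $t<T$. When $q=0$, letting $\tau\downarrow0$ gives (3.3), so $\lambda_0\le\lambda_{\rm s}$. The reverse inequalities are in (2.5). ∎

**Remark 3.3.** If $B_1=\dots=B_r$, the last term of (3.4) is zero. In that case $\lambda_q=\lambda_{\rm s}$ for every $q$ and every modulus. Derivative feedback can therefore improve the optimal decay rate only when the input matrix depends on the rule.

### 3.2 Subcritical Conditions

For $q=1$, the estimate just used leaves an error of order $\omega(\tau)^2/\tau$. This does not vanish for $\omega(t)=\phi\sqrt t$. The next lemma provides the missing cancellation: for a subcritical modulus, the random increments of $p$ themselves lie in the kernel of $B(h)'$.

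**Lemma 3.4.** *If $\omega$ is subcritical, every adjoint pair satisfies*

$$N_t:=\int_0^tB(h_s)'\,dM_s=0\qquad(t<T).$$

*Proof.* First we show that, almost surely,

$$\limsup_{t\downarrow0}\frac{|W_t|}{\omega(t)}=\infty. \tag{3.5}$$

The increments $W_{2^{-k}}-W_{2^{-k-1}}$ are independent and have variance $2^{-k-1}$. A standard normal variable exceeds $y\ge0$ in absolute value with probability at least $ce^{-y^2}$. Thus the $k$-th increment exceeds $R\,\omega(2^{-k})$ in absolute value with probability at least $ce^{-2R^2g_k}$. By (2.6) and the Borel–Cantelli lemma, this happens infinitely often. Each time it happens, $|W_t|>R\,\omega(t)/2$ at one of the two endpoints. Since $R$ is arbitrary, (3.5) follows.

Next we bound the increments of $N$. Fix $T_1<T$. Continuity of $h$ gives $B(h_t)'p_{t-}=B(h_t)'p_t=0$. The jumps of $M$ are those of $p$, so $N$ is a continuous martingale on $[0,T_1]$. For a stopping time $\sigma\le T_1$ and $t\in[\sigma,T_1]$,

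$$N_t-N_\sigma=B(h_\sigma)'(M_t-M_\sigma)+\int_\sigma^tB(h_s-h_\sigma)'\,dM_s. \tag{3.6}$$

By (3.1), the first term equals

$$B(h_\sigma-h_t)'p_t+B(h_\sigma)'\int_\sigma^tA(h_s)'p_s\,ds,$$

whose norm is at most $c\,\omega(t-\sigma)$. For the second term, define

$$Y_t=\int_0^t\mathbf 1_{\{s>\sigma\}}\frac{B(h_s-h_\sigma)'}{\omega(s-\sigma)}\,dM_s.$$

The integrand is bounded and predictable, so $Y$ is a martingale whose paths are almost surely bounded on $[0,T_1]$. Integration by parts shows that the second term in (3.6) is

$$\int_\sigma^t\omega(s-\sigma)\,dY_s=\omega(t-\sigma)Y_t-\int_\sigma^tY_s\,d\omega(s-\sigma).$$

Its norm is at most $2\omega(t-\sigma)\sup|Y|$. Hence there is a finite random constant $C_\sigma$ such that, almost surely,

$$|N_t-N_\sigma|\le C_\sigma\,\omega(t-\sigma)\qquad\text{for all }t\in[\sigma,T_1]. \tag{3.7}$$

Finally, suppose that a component $\hat N$ of $N$ has $\langle\hat N\rangle_{T_1}>0$ with positive probability. Write $\hat N_t=W_{\langle\hat N\rangle_t}$ on $[0,T_1]$, and set

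$$\sigma_a=\inf\{t:\langle\hat N\rangle_t>a\}\wedge T_1.$$

For $a<\langle\hat N\rangle_{T_1}$ we have $\hat N_{\sigma_a}=W_a$. Each path $a\mapsto\sigma_a$ is monotone, so it has a finite derivative almost everywhere. By Fubini's theorem there is a deterministic $a$ such that, with positive probability, $a<\langle\hat N\rangle_{T_1}$ and this derivative is finite at $a$. On that event, (3.7) and concavity give

$$|W_{a+\delta}-W_a|\le C_{\sigma_a}\,\omega(\sigma_{a+\delta}-\sigma_a)=O(\omega(\delta))\qquad(\delta\downarrow0).$$

This contradicts (3.5) for the Brownian motion $W_{a+\cdot}-W_a$. Thus $N=0$ on $[0,T_1]$, and $T_1<T$ was arbitrary. ∎

With this lemma, the derivative can be removed from the controller.

**Theorem 3.5.** *Let $\omega$ be subcritical. For every TS model and every $q\in[0,2)$,*

$$\lambda_q(\omega)=\lambda_{\rm s}(\omega).$$

*In particular, if (2.2) gives the state bound in (2.3) with rate $\lambda$ on the Lipschitz members of $\mathcal H_\omega$, then every smaller rate is achieved on all of $\mathcal H_\omega$ by a sampled PDC.*

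*Proof.* Take a controller satisfying (2.3). As in Theorem 3.2, it suffices to show that the last term of (3.4) tends to zero along some sequence $\tau\downarrow0$.

For $0\le s\le t<T$, equation (3.1) and Lemma 3.4 give

$$B(h_s)'p_t=B(h_s)'(p_t-p_s)=-B(h_s)'\int_s^tA(h_z)'p_z\,dz+\int_s^tB(h_s-h_z)'\,dM_z.$$

Let $v(t)=\mathbb E|M_t|^2$, with $v(t)=0$ for $t<0$. This function is bounded and nondecreasing. When $t-s\le\tau$, the Itô isometry yields

$$\mathbb E|B(h_s)'p_t|\le c\tau+c\,\omega(\tau)\sqrt{v(t)-v(t-\tau)}.$$

Since $B$ is linear, averaging over $s$ gives the same bound for $\mathbb E|B(\eta_t)'p_t|$. Also, $\int_0^T[v(t)-v(t-\tau)]\,dt\le\tau v(T)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\int_0^T|B(\eta_t)'p_t|\,dt\le c\big(\tau+\omega(\tau)\sqrt\tau\big). \tag{3.8}$$

There are arbitrarily small $\tau$ with $\omega(\tau)^2\le\tau\log(1/\tau)$, for otherwise the integral in (1.1) would converge with $c=1$. Along these values, (3.8) bounds the last term of (3.4) by

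$$c\,\tau^{1-q/2}\big(\log(1/\tau)\big)^{(q+1)/2}.$$

This tends to zero because $q<2$. Hence (3.3) holds and $\lambda_q\le\lambda_{\rm s}$. The reverse inequality is in (2.5). ∎

The theorem includes the rate bounds $|\dot h_i|\le\phi$. It is consistent with the comparisons in Mozelli and Campos (2024), which concern memoryless controllers of a fixed structure. The sampled PDC obtained here may need many samples.

### 3.3 Supercritical Conditions

For a supercritical modulus, a nonconstant martingale can respect the modulus on every path. We obtain one by running Brownian motion on a clock given by its own variation. The estimate below follows the idea of Taylor (1972). Put

$$S(\omega)=\sum_{k\ge0}e^{-g_k/32}.$$

**Lemma 3.6.** *Let $\omega$ be a modulus with $S(\omega)\le1/2$. There is a continuous real martingale $m$ with $m_0=0$ such that, almost surely,*

$$|m_t-m_s|\le\omega(|t-s|)\ \text{ for all }s,t,\qquad\sup_t|m_t|=\infty.$$

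*If also $\omega(t)\ge\sqrt t$ for all $t\ge0$, then $\mathbb P\big(\max_{t\le400}|m_t|\ge1/10\big)\ge3/4$.*

*Proof.* Let $\psi=\omega^{-1}$, and write $W_J$ for the increment of $W$ over an interval $J$. Let $\mathcal V(s)$ be the supremum of $\sum_J\psi(|W_J|)$ over finite partitions of $[0,s]$. Let $\mathcal V_0$ be the supremum of $\sum_J\min\{\psi(|W_J|),W_J^2\}$ over finite partitions of $[0,1]$.

In a partition of $[0,1]$, the intervals with $|W_J|\le\omega(2|J|)$ contribute at most $2$. Assign each remaining interval to the pair $(k,j)$ for which $|J|\in(2^{-k-1},2^{-k}]$ and its left endpoint lies in $[j2^{-k},(j+1)2^{-k})$. At most two intervals are assigned to each pair. Let $O_{kj}$ be the oscillation of $W$ on $[j2^{-k},(j+2)2^{-k}]$. An assigned interval has $O_{kj}\ge|W_J|>\omega(2^{-k})$. Therefore

$$\mathcal V_0\le2+2\sum_{k\ge0}\ \sum_{j=0}^{2^k-1}O_{kj}^2\,\mathbf 1_{\{2^kO_{kj}^2>g_k\}}.$$

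The Gaussian maximal inequality gives $\mathbb P(\zeta>y)\le2e^{-y/16}$ for $\zeta=2^kO_{kj}^2$. Thus

$$\mathbb E[\zeta\,\mathbf 1_{\{\zeta>g\}}]\le(2g+32)e^{-g/16}\le40e^{-g/32},$$

and consequently $\mathbb E\mathcal V_0\le2+80S(\omega)\le42$.

The hypothesis forces $g_k\ge2$, so $\omega(t)\ge\sqrt t$ on $[0,1]$ and $\psi(y)\le y^2$ for $y\le1$. By uniform continuity of a Brownian path, the number of increments larger than $1$ is bounded over all partitions of $[0,1]$. Hence $\mathcal V(1)$ is almost surely finite. The same holds on each unit interval, and only boundedly many intervals of a partition of $[0,s]$ straddle an integer. Thus $\mathcal V(s)<\infty$ for every $s$.

The clock $G(s)=s+\mathcal V(s)$ is adapted and strictly increasing, and

$$G(b)-G(a)\ge\psi(|W_b-W_a|)\qquad(a<b).$$

Its inverse $\sigma_t=\inf\{s:G(s)>t\}$ is continuous, starts at zero and tends to infinity. Each $\sigma_t$ is a stopping time bounded by $t$. By optional sampling, $m_t=W_{\sigma_t}$ is a continuous martingale, and it is almost surely unbounded.

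If $\sigma_s<a<b<\sigma_t$, then $G(a)>s$ and $G(b)\le t$, so $|W_b-W_a|\le\omega(t-s)$. Letting $a\downarrow\sigma_s$ and $b\uparrow\sigma_t$ proves the modulus bound.

If $\omega(t)\ge\sqrt t$ everywhere, then $\mathcal V(1)=\mathcal V_0$, and $\mathbb P(G(1)>400)\le42/399<1/8$. Also $\mathbb P(|W_1|<1/10)<1/8$. Outside these two events, $|m|$ reaches $1/10$ by time $400$. ∎

#### 3.3.1 Two-Rule Example

Fix $\varepsilon=1/100$. For $\gamma>0$, let $\Sigma_\gamma$ be the model

$$A_1=\gamma\begin{bmatrix}-\varepsilon&-4\varepsilon\\-4&0\end{bmatrix},\quad A_2=\gamma\begin{bmatrix}-\varepsilon&4\varepsilon\\4&0\end{bmatrix},\quad B_1=\begin{bmatrix}\varepsilon\\1\end{bmatrix},\quad B_2=\begin{bmatrix}-\varepsilon\\1\end{bmatrix}.$$

The parameter $\gamma$ only sets the time scale. Write $\theta=h_1-h_2\in[-1,1]$. For $p=\rho\,[1\ \ {-\varepsilon\theta}]'$ we have

$$B(h)'p=0,\qquad A(h)'p=\gamma\varepsilon\rho\begin{bmatrix}4\theta^2-1\\-4\theta\end{bmatrix}. \tag{3.9}$$

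The harmful region is near $\theta=\pm1$, where the adjoint shrinks and so forces the state to grow. A smooth uncontrollable motion must drift from there towards $\theta=0$. A martingale can keep returning $\theta$ to the endpoints, with no trend that a causal controller could exploit.

**Lemma 3.7.** *Let $\tau_0=1/(50\gamma)$ and let $\omega$ be a modulus with $\omega(\tau_0)\ge1$. Suppose that a continuous martingale $m$, with $m_0=0$ and modulus $\omega/2$, satisfies*

$$\mathbb P\Big(\max_{t\le\tau_0/4}|m_t|\ge3\Big)\ge\frac34.$$

*Then $\Sigma_\gamma$ has processes $(h,p)$ that form an adjoint pair on every $[0,T]$, with $p_0=e_1$ and $\mathbb E|p_t|\le2e^{-\gamma t/200}$.*

*Proof.* Put

$$b(\theta)=\gamma\theta\big[\varepsilon(4\theta^2-1)-4\big].$$

On $[-1,1]$ we have $|b|\le5\gamma$ and $\theta b(\theta)\le0$. Divide time into cycles of length $\tau_0$. Starting from $\theta_0=0$, solve path by path

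$$d\theta=b(\theta)\,dt+d\bar m.$$

In each cycle, the increments of $\bar m$ follow a new independent copy of $m$ until $|\theta|=1$, and vanish for the rest of that cycle. Then $\bar m$ is a continuous martingale and $\theta$ stays in $[-1,1]$.

Let $h=\frac12[1+\theta\ \ 1-\theta]'$. An interval of length $t-s\le\tau_0$ overlaps at most two cycles, so

$$|\theta_t-\theta_s|\le\omega(t-s)+5\gamma(t-s).$$

Concavity and $\omega(\tau_0)\ge1$ give $\omega(t-s)\ge50\gamma(t-s)$, and hence $|h_t-h_s|_\infty\le\omega(t-s)$. For longer intervals this holds because $|h_t-h_s|_\infty\le1$. Thus $h\in\mathcal H_\omega$.

Define

$$\rho_t=\exp\Big(-\gamma\varepsilon\int_0^t(4\theta_s^2-1)\,ds\Big),\qquad p_t=\rho_t\begin{bmatrix}1\\-\varepsilon\theta_t\end{bmatrix}.$$

The product rule and (3.9) give $dp=-A(h)'p\,dt-\varepsilon\rho\,e_2\,d\bar m$. Since $\rho$ is bounded on bounded intervals, $(h,p)$ is an adjoint pair.

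Put $s_0=\gamma\varepsilon\tau_0=1/5000$. During a cycle, $\rho$ grows by at most the factor $e^{s_0}$, and the drift moves $\theta$ by at most $1/10$. With conditional probability at least $3/4$, the process $\theta$ therefore reaches an endpoint in the first quarter of the cycle, and $|\theta|\ge0.9$ afterwards. In that case the integral of $4\theta^2-1$ over the cycle is at least

$$-\tfrac14\tau_0+\tfrac34(2.24)\tau_0>1.4\,\tau_0.$$

The conditional mean of the factor multiplying $\rho$ over one cycle is thus at most

$$\tfrac34e^{-1.4s_0}+\tfrac14e^{s_0}\le1-0.8s_0+s_0^2\le e^{-s_0/2}.$$

Iterating over the cycles gives $\mathbb E\rho_t\le e^{3s_0/2}e^{-\gamma\varepsilon t/2}$, which implies the claim. ∎

For this model, consider law (2.2) with

$$K_1=\gamma\,[5\ \ {-1}],\quad K_2=\gamma\,[-5\ \ {-1}],\quad L_1=[1\ \ 0],\quad L_2=[-1\ \ 0]. \tag{3.10}$$

**Theorem 3.8.** *For every $\gamma>0$, the gains (3.10) give $|x(t)|\le Ce^{-\gamma t/200}|x_0|$ in $\Sigma_\gamma$ for every Lipschitz membership signal, with an absolute constant $C$. If $\omega$ is supercritical, then for all sufficiently small $\gamma$,*

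$$\lambda_0(\omega)\le-\frac\gamma{200}<\frac\gamma{200}\le\lambda_1(\omega).$$

*Proof.* For the first claim, rescale time so that $\gamma=1$. The closed loop is

$$\dot x_1=-\varepsilon x_1-5\varepsilon\theta(x_2-\theta x_1)+\varepsilon\theta\dot\theta x_1,\qquad\dot x_2=-(x_2-\theta x_1)+\dot\theta x_1.$$

Define

$$F(\theta)=e^{-\varepsilon\theta^2/2}\int_0^\theta e^{\varepsilon s^2/2}\,ds,\qquad D(\theta)=\theta-F(\theta).$$

Then $dF/d\theta=1-\varepsilon\theta F$ and $|F|\le|\theta|$, which imply $|D|\le\varepsilon/3$. In the coordinates $y=e^{-\varepsilon\theta^2/2}x_1$ and $z=x_2-Fx_1$, all terms containing $\dot\theta$ cancel:

$$\begin{aligned}\dot y&=-\varepsilon(1-5\theta D)\,y-5\varepsilon\theta e^{-\varepsilon\theta^2/2}z,\\ \dot z&=-(1-5\varepsilon\theta F)\,z+\big[D+\varepsilon F(1-5\theta D)\big]e^{\varepsilon\theta^2/2}y.\end{aligned}$$

The two coupling coefficients are bounded by $5\varepsilon$ and $1.5\varepsilon$. The function $V=y^2+z^2$ is an FLF that is uniformly equivalent to $|x|^2$, and

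$$\tfrac12\dot V\le-0.98\varepsilon y^2-0.95z^2+6.5\varepsilon|yz|.$$

Since $6.5\varepsilon|yz|\le0.4\varepsilon y^2+0.27z^2$, we obtain $\dot V\le-\varepsilon V$. This proves the first claim and the bound on $\lambda_1$.

Now let $\omega$ be supercritical. By dominated convergence, $S(R\omega)\le1/2$ for some large $R$. Apply Lemma 3.6 to $R\omega$ and divide the martingale by $2R$. The result has modulus $\omega/2$ and is almost surely unbounded. It therefore satisfies the hypotheses of Lemma 3.7 once $\tau_0$ is large, that is, once $\gamma$ is small.

Suppose that some controller gives $|x(t)|\le Ce^{-\lambda t}|x_0|$ on all of $\mathcal H_\omega$. Equation (3.2) with $\eta=h$ and $x_0=e_1$ yields

$$1\le2Ce^{-(\lambda+\gamma/200)T}\qquad\text{for every }T.$$

Thus $\lambda_*\le-\gamma/200$, and $\lambda_0=\lambda_*$ by Theorem 3.2. ∎

Both $\lambda_0$ and $\lambda_1$ are defined on the same Lipschitz signals, so the gap is due to the controllers alone. Combining the two cases gives the threshold.

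**Theorem 3.9.** *For a modulus $\omega$, the following statements are equivalent.*

1. *The integral in (1.1) diverges for every $c>0$.*
2. *For every TS model and every $q\in[0,2)$, $\lambda_q(\omega)=\lambda_{\rm s}(\omega)$.*
3. *Every TS model that a law (2.2) stabilizes exponentially, uniformly over the Lipschitz members of $\mathcal H_\omega$, has $\lambda_0(\omega)>0$.*

*Proof.* Theorem 3.5 shows that 1 implies 2. A model as in 3 has $\lambda_1>0$, so 2 implies 3. If 1 fails, Theorem 3.8 gives a model violating 3. ∎

### 3.4 Gain Conditions

Theorem 3.5 does not bound the gain of the derivative-free controller. Away from the threshold, an explicit controller results from replacing the derivative by the difference quotient (2.7), in the spirit of Masubuchi and Kurata (2011).

**Theorem 3.10.** *Suppose that (2.2) gives $|x(t)|\le Ce^{-\lambda t}|x_0|$ on the Lipschitz members of $\mathcal H_\omega$. Then $u=[K(\eta)+L(\dot\eta)]x$ gives, on all of $\mathcal H_\omega$,*

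$$|x(t)|\le Ce^{-\lambda_\tau t}|x_0|,\qquad|u(t)|\le c\Big(1+\frac{\omega(\tau)}\tau\Big)|x(t)|,$$

*where*

$$\lambda_\tau=\lambda-cC\Big(\omega(\tau)+\frac{\omega(\tau)^2}\tau\Big)$$

*and $c$ depends only on the matrices $A_i,B_i,K_i,L_i$.*

*Proof.* The class $\mathcal H_\omega$ is invariant under time shifts. Hence the transition matrix of $A(\eta)+B(\eta)[K(\eta)+L(\dot\eta)]$ from $s$ to $t$ is bounded by $Ce^{-\lambda(t-s)}$. The actual closed-loop matrix differs from this one by

$$A(h-\eta)+B(h-\eta)[K(\eta)+L(\dot\eta)].$$

By (2.8), the difference has norm at most $c(\omega(\tau)+\omega(\tau)^2/\tau)$. Variation of constants and Gronwall's inequality give the state bound. The input bound follows from (2.8). ∎

#### 3.4.1 Hölder Example

Return to the model $\Sigma_1$, with $\omega(t)=\phi t^\alpha$. Let $\Gamma_\alpha(\phi)$ be the infimum of the constants $C$ for which some controller ensures

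$$|x(t)|\le C|x_0|,\qquad|u(t)|\le C|x_0| \tag{3.11}$$

for all $t$, all $x_0$ and all Lipschitz $h\in\mathcal H_\omega$. Only boundedness is required here.

**Theorem 3.11.** *For the model $\Sigma_1$ and each $\alpha\in(0,1]$, there are positive constants $c_1,c_2$ such that, for all sufficiently large $\phi$,*

$$\begin{aligned}c_1\phi^{1/(2\alpha-1)}\le\ &\Gamma_\alpha(\phi)\le c_2\phi^{1/(2\alpha-1)}&&\text{if }\alpha>1/2,\\ \exp\big(\exp(c_1\phi^2)\big)\le\ &\Gamma_\alpha(\phi)<\infty&&\text{if }\alpha=1/2,\\ &\Gamma_\alpha(\phi)=\infty&&\text{if }\alpha<1/2.\end{aligned}$$

*Proof.* Rescaling time and input turns $\Sigma_\gamma$ with modulus $t^\alpha$ into $\Sigma_1$ with $\phi=\gamma^{-\alpha}$. For $\alpha<1/2$, Theorem 3.8 therefore gives $\lambda_0<0$, and so $\Gamma_\alpha(\phi)=\infty$.

For $\alpha=1/2$, Theorems 3.5 and 3.8 give $\lambda_{\rm s}\ge1/200$, so $\Gamma_\alpha(\phi)$ is finite. For $\alpha>1/2$, apply Theorem 3.10 to (3.10), with $\phi^2\tau^{2\alpha-1}$ equal to a small fixed constant. Then $\lambda_\tau>0$ and $\omega(\tau)/\tau=c\,\phi^{1/(2\alpha-1)}$, which is the upper bound.

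For the lower bounds, let $\alpha\ge1/2$. We use a signal that is too rough only below a time scale $\delta\in(0,1]$, and then average it at that scale. Put $\Lambda=\phi\delta^{\alpha-1/2}$ and

$$\tilde\omega(t)=\frac{\phi\delta^\alpha}2\Big[(t/\delta)^\alpha+(t/\delta)^{1/3}\Big].$$

This modulus satisfies $\tilde\omega(t)\le\phi t^\alpha$ for $t\ge\delta$, with equality at $\delta$. It also satisfies

$$\frac{\tilde\omega(t)^2}t\ge\frac{\Lambda^2}4\max\big\{(t/\delta)^{2\alpha-1},(\delta/t)^{1/3}\big\}\ge\frac{\Lambda^2}4. \tag{3.12}$$

Let $R=60\cdot80000$, and suppose for the moment that

$$\Lambda\ge2R,\qquad S(\tilde\omega/R)\le1/2. \tag{3.13}$$

Both parts of Lemma 3.6 then apply to $\tilde\omega/R$ and provide a martingale $m$. The martingale $30\,m_{80000t}$ has modulus $\tilde\omega/2$. With probability at least $3/4$, its absolute value reaches $3$ by time $1/200$. Since $\tilde\omega(1/50)\ge1$, Lemma 3.7 gives an adjoint pair with $h\in\mathcal H_{\tilde\omega}$, $p_0=e_1$ and $\mathbb E|p_t|\le2e^{-t/200}$.

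The average $\eta$ of $h$ with window $\tau=\delta$ has modulus $\tilde\omega$ and Lipschitz constant at most $\phi\delta^{\alpha-1}$. The first property controls intervals longer than $\delta$, and the second controls shorter ones. Thus $\eta$ has modulus $\phi t^\alpha$, and (3.11) applies to it. Since $|\eta-h|_\infty\le\Lambda\sqrt\delta$, equation (3.2) with $x_0=e_1$ gives

$$1\le2Ce^{-T/200}+cC\Lambda\sqrt\delta\int_0^Te^{-t/200}\,dt,$$

with $c$ absolute. Letting $T\to\infty$ yields

$$\Gamma_\alpha(\phi)\ge\frac{c}{\Lambda\sqrt\delta}. \tag{3.14}$$

It remains to choose $\delta$ so that (3.13) holds. Put $a=1/(128R^2)$. If $\alpha>1/2$, let $\beta=\min\{2\alpha-1,1/3\}$. Splitting the dyadic scales at $\delta$ and using (3.12), we get

$$S(\tilde\omega/R)\le2\sum_{j\ge0}\exp(-a\Lambda^22^{\beta j}).$$

Thus (3.13) holds for a large constant $\Lambda$ that depends only on $\alpha$. With $\delta=(\Lambda/\phi)^{2/(2\alpha-1)}$, inequality (3.14) is the required bound.

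If $\alpha=1/2$, then $\Lambda=\phi$. Take $\delta=2^{-k_0}$ with $k_0=\lfloor e^{a\phi^2/2}\rfloor$. Now

$$S(\tilde\omega/R)\le k_0e^{-a\phi^2}+\sum_{j\ge0}\exp(-a\phi^22^{j/3}),$$

which tends to zero as $\phi\to\infty$. Hence (3.13) holds for large $\phi$, and (3.14) gives $\Gamma_{1/2}(\phi)\ge c\,2^{k_0/2}/\phi$. This exceeds $\exp(\exp(a\phi^2/4))$ for large $\phi$. ∎

## 4. Conclusions and Future Works

For exogenous memberships with a known modulus, the integral test (1.1) decides whether derivative feedback can outperform controllers of bounded gain. On the subcritical side, which contains all rate bounds, the derivative term may simplify a design but cannot improve the optimal decay rate. On the supercritical side, the simple law (2.2) can stabilize a model that no controller of bounded gain stabilizes. At Hölder exponent $1/2$ the derivative can always be removed, although in our example this forces a doubly exponential peak in the input or the state.

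Several questions remain open. Theorem 3.5 does not cover input growth of order $q\ge2$, and we have no upper estimate matching the lower bound at exponent $1/2$. For memberships that depend on the state, the derivative-free controllers work along any trajectory whose membership signal stays in $\mathcal H_\omega$, but we have not given conditions that enforce this. Output feedback and performance criteria are also left for future work.
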